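# The Byrd–Nocedal Scaling Can Drive Unrestarted Conjugate Gradient Algorithms Closest to Self-Scaling Memoryless BFGS to Non-Stationary Points: A Sharp Growth Condition for the Scaling Parameter

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how large the scaling parameter of the truncated, unrestarted Dai–Kou conjugate gradient family may be. Let $\tau_k=\psi(\|s_k\|^2/y_k^Ts_k)$, where $\psi$ is positive and nondecreasing. Then $\liminf\|g_k\|=0$ on all bounded runs with Wolfe steps, for all functions bounded below with locally Lipschitz gradient, if and only if $\int_1^\infty db/\sqrt{b\psi(b)}=\infty$. A bounded run that fails must converge to a non-stationary point. Andrei's parameter, which minimizes the Byrd–Nocedal measure function, can fail in this way. With Newton stepsizes it fails on a quartic polynomial with bounded level sets. With Wolfe steps that reduce the slope by a fixed factor, it fails from almost every starting point near the minimizer of an explicit sextic, once the objective is multiplied by a sufficiently small constant. For Andrei's rule switching between this parameter and the trace parameter, the parity of the dimension $n$ matters. Bounded runs with sufficient descent never fail for even $n$. For odd $n$ such runs can fail, and among polynomials with bounded level sets they first do so in degree $2n$.

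**Keywords** Unconstrained optimization · Conjugate gradient · Self-scaling memoryless BFGS · Measure function · Wolfe line search · Keller–Osserman condition

**Mathematics Subject Classification** 49M37 · 65K05 · 90C30

## 1 Introduction

Two widely used conjugate gradient codes descend from the self-scaling memoryless BFGS method of Perry [1] and Shanno [2]. One is CG-DESCENT of Hager and Zhang [3]. The other is CGOPT of Dai and Kou [4], who take the conjugate gradient direction closest to the Perry–Shanno direction. Their construction gives a family of Dai–Liao methods [5] with a free scaling parameter $\tau_k$. Much subsequent work selects such parameters by improving the spectrum of an iteration matrix (see [6, 7]).

Andrei [8] obtained three values of $\tau_k$ in this way: from the determinant of the memoryless BFGS matrix, from its trace, and from the measure function of Byrd and Nocedal [9]. A rule switching between the last two performed best in his experiments. He also suggested using the measure of Dennis and Wolkowicz [10].

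Every positive $\tau_k$ gives a descent direction, and increasing $\tau_k$ only improves the descent estimate. It is therefore natural to ask whether the scaling parameter can be too large, and if so, where the boundary lies.

The classical parameters do not raise this question. They satisfy $\tau_k=O(b_k)$, where $b_k=\|s_k\|^2/y_k^Ts_k$. This bound yields Property (\*) of Gilbert and Nocedal [11], on which the nonconvex analysis in [4] rests. The Byrd–Nocedal parameter, however, can have order $b_k^2$. The bound $\tau_k=O(b_k)$ is also used for it in [8, inequality (59)], but it is taken there from estimates that require strong convexity.

We show that the boundary is given by the condition

$$\int_1^\infty\frac{db}{\sqrt{b\,\psi(b)}}=\infty \tag{1}$$

on the growth law $\tau_k=\psi(b_k)$. For nondecreasing $\psi$, this is equivalent to the integral condition of Keller [12] and Osserman [13] for the equation $\Delta u=\psi(u)$. Thus $\psi(b)=b\ln^2(2+b)$ gives global convergence on bounded runs, while $b\ln^{2+\varepsilon}(2+b)$ does not. We then show that, without restarts, the Byrd–Nocedal parameter fails on explicit polynomials. Hence the convergence assertion of [8, Theorem 4.2] needs, for this parameter, the restart step that is present in the algorithm of [8] but unused in its proof. We also prove that this step suffices.

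The failure differs from the counterexamples of Powell [14] and, recently, Diao [15]. There the iterates do not converge, and the line searches are exact, so $\tau_k$ plays no role. In our examples the conjugate gradient parameter is positive, sufficient descent holds, and the iterates converge to a non-stationary point. Such limits are known for Newton's method [16], and scaling is known to cause failure of memoryless BFGS on nonsmooth functions [17]. The mechanism here resembles the jamming of the Fletcher–Reeves method described by Powell [18].

The paper is organized as follows. Section 2 recalls the family, its parameters and the line searches. Section 3 proves that (1) is sufficient and necessary. Section 4 gives the polynomial examples. Section 5 compares the scaling parameters in the light of these results.

## 2 The Dai–Kou Family and Its Scaling Parameters

Consider the minimization of $f:\mathbb R^n\to\mathbb R$, $n\ge2$, with gradient $g$. The norm is Euclidean.

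**Assumption 2.1** The function $f$ is bounded below and $g$ is Lipschitz continuous on bounded sets.

The iterations are

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_0=-g_0,\qquad d_{k+1}=-g_{k+1}+\beta_kd_k. \tag{2}$$

Put $s_k=x_{k+1}-x_k$, $y_k=g_{k+1}-g_k$, and

$$a_k=\frac{\|y_k\|^2\|s_k\|^2}{(y_k^Ts_k)^2},\qquad b_k=\frac{\|s_k\|^2}{y_k^Ts_k},\qquad t_k=\tau_k+\frac{a_k-1}{b_k}.$$

The truncated Dai–Kou family is defined, for a fixed $\eta\in[0,1)$, by

$$\beta_k(\tau_k)=\frac{g_{k+1}^Ty_k-t_k\,g_{k+1}^Ts_k}{y_k^Td_k},\qquad \beta_k=\max\left\{\beta_k(\tau_k),\ \eta\frac{g_{k+1}^Td_k}{\|d_k\|^2}\right\}. \tag{3}$$

Everything below remains valid if $0$ is also included in the maximum, as in [8, (44)]. We call (2)–(3) *the algorithm*. It has no restarts unless we say so. We consider infinite runs with $g_k\ne0$, and say that a run *fails* if $\liminf\|g_k\|>0$.

The stepsizes satisfy

$$f(x_{k+1})\le f(x_k)+\rho\,g_k^Ts_k+\eta_k,\qquad g_{k+1}^Td_k\ge\sigma g_k^Td_k, \tag{4}$$

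where $0<\rho<\sigma<1$, $\eta_k\ge0$ and $\sum\eta_k<\infty$. This covers the standard Wolfe line search and the improved Wolfe line search of [4].

For $r\in(0,1)$, the *$r$-step* is the smallest $\alpha>0$ with $g(x_k+\alpha d_k)^Td_k=r\,g_k^Td_k$. It exists along every descent direction. The slope is at most $r\,g_k^Td_k$ throughout this step. Hence, for $\rho\le r\le\sigma$, it satisfies the standard, strong and improved Wolfe conditions. If $\rho<1/2$, it also satisfies the approximate Wolfe conditions of [3].

The BFGS update $H_{k+1}$ of $\tau_k^{-1}I$ has trace $(n-2+a_k)/\tau_k+b_k$ and determinant $b_k/\tau_k^{n-1}$. The three parameters of [8] are

$$\tau_k^{DE}=\frac1{b_k},\qquad \tau_k^{TR}=\frac{2-a_k}{b_k},\qquad \tau_k^{BN}=\frac{n-2+a_k}{n-1}. \tag{5}$$

The first gives the CGOPT direction. The third minimizes the Byrd–Nocedal measure $\operatorname{tr}H_{k+1}-\ln\det H_{k+1}$. The switching rule [8, (41)] is

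$$\bar\tau_k=\begin{cases}\tau_k^{BN}&\text{if } b_k^n/(2-a_k)^{n-1}>1,\\ \tau_k^{TR}&\text{otherwise,}\end{cases} \tag{6}$$

where we read the quotient as $+\infty$ when $a_k=2$. Differentiation shows that the Dennis–Wolkowicz measure $\operatorname{tr}H_{k+1}/(n(\det H_{k+1})^{1/n})$ is minimized by $\tau_k^{DW}=\tau_k^{BN}/b_k$.

**Proposition 2.1** (Dai and Kou) *If $y_k^Ts_k>0$ and $\tau_k>0$, then*
$$g_{k+1}^Td_{k+1}\le-\min\{\tau_kb_k,\ 3/4,\ 1-\eta\}\,\|g_{k+1}\|^2 .$$

*Proof* For $\beta_k=\beta_k(\tau_k)$ this is [4, Lemma 2.1]. For a truncated value it follows from the Cauchy–Schwarz inequality. ■

We shall use the normalized quantities

$$u_k=\frac{d_k}{\|d_k\|},\quad \ell_k=\|s_k\|,\quad \delta_k=-g_k^Tu_k,\quad e_k=-g_{k+1}^Tu_k,\quad w_k=\delta_k-e_k .$$

Then $w_k\ge(1-\sigma)\delta_k$, $b_k=\ell_k/w_k$ and $a_k=\|y_k\|^2/w_k^2$. On a bounded run, let $L$ be a Lipschitz constant of $g$ on a ball containing the iterates. Then

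$$b_k\ge 1/L,\qquad 1\le a_k\le L^2b_k^2. \tag{7}$$

When the truncation is inactive,

$$d_{k+1}=B_ku_k-g_{k+1},\qquad B_k=\frac{g_{k+1}^Ty_k}{w_k}+\tau_kb_ke_k+(a_k-1)e_k. \tag{8}$$

If also $B_k>0$, the elementary inequality $\big\|\frac{p}{\|p\|}-\frac{p'}{\|p'\|}\big\|\le\frac{2\|p-p'\|}{\max\{\|p\|,\|p'\|\}}$ gives

$$\|u_{k+1}-u_k\|\le\frac{2\|g_{k+1}\|}{\max\{B_k,\|d_{k+1}\|\}}. \tag{9}$$

In all our counterexamples $e_k>0$ and $B_k>0$. The truncation is then inactive, $\beta_k>0$, and $g_{k+1}^Td_{k+1}\le-\|g_{k+1}\|^2$.

## 3 Convergence Analysis: A Sharp Growth Condition

We first describe the bounded runs that fail. The use of bounded iterates against slowly turning directions goes back to Gilbert and Nocedal [11]. Here Property (\*) is replaced by a recurrence for $b_k$.

**Theorem 3.1** *Suppose that Assumption 2.1 holds. Consider a bounded run of the algorithm with stepsizes satisfying (4). Suppose that, for all $k$,*

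$$g_k^Td_k\le-c\|g_k\|^2\quad\text{and}\quad|\tau_k|\le\psi(b_k), \tag{10}$$

*where $c>0$ and $\psi:(0,\infty)\to(0,\infty)$ is nondecreasing. If the run fails, then $b_k\to\infty$, $\sum\|s_k\|<\infty$, and the integral in (1) is finite. In particular, (1) implies $\liminf\|g_k\|=0$.*

*Proof* Suppose that $0<\gamma\le\|g_k\|\le\Gamma$ for all $k$. Below, $k$ is sufficiently large and $C$ denotes positive constants independent of $k$. Put $D_k=\|d_k\|$ and $\Psi(b)=\psi(b)+b$.

*Step 1: a recurrence for $b_k$.* By (7), $\ell_k\ge(1-\sigma)\delta_k/L$. Summing the first inequality in (4) gives the Zoutendijk condition $\sum\delta_k^2<\infty$. Since $\delta_kD_k\ge c\gamma^2$, we have $D_k\to\infty$.

A truncated direction has norm at most $2\Gamma$, so (8) eventually holds. Also $B_k\ge-\Gamma$ by (3), and $|B_k|\ge D_{k+1}-\Gamma$. Therefore $B_k\ge D_{k+1}/2>0$.

Multiplying (8) by $-g_{k+1}^T$ gives
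$$\delta_{k+1}D_{k+1}=\|g_{k+1}\|^2+B_ke_k .$$
By (10), $\|g_{k+1}\|^2\le\delta_{k+1}D_{k+1}/c$. Hence $|e_k|\le2(1+1/c)\delta_{k+1}$. Moreover, $|g_{k+1}^Ty_k|/w_k\le\Gamma Lb_k$, and $|t_k|\le C\Psi(b_k)$ by (7). Thus
$$\frac{c\gamma^2}{\delta_{k+1}}\le 2B_k\le Cb_k\big(1+\Psi(b_k)\delta_{k+1}\big).$$
This is a quadratic inequality for $1/\delta_{k+1}$. Since $b\le\Psi(b)$, it yields
$$\frac1{\delta_{k+1}}\le C\sqrt{b_k\Psi(b_k)}.$$
As $\delta_k\to0$, it follows that $b_k\to\infty$. From $b_{k+1}\le\ell_{k+1}/((1-\sigma)\delta_{k+1})$ we also obtain

$$b_{k+1}\le C\ell_{k+1}\sqrt{b_k\Psi(b_k)}. \tag{11}$$

*Step 2: the path has finite length.* By (9),

$$\|u_k-u_{k-1}\|\le\frac{2\Gamma}{D_k}\le C\delta_k,\qquad \delta_k\le C\frac{\ell_k}{b_k}. \tag{12}$$

Let $R$ be the diameter of the set of iterates. Since $b_k\to\infty$, there is an index $m$ such that $\|u_k-u_{k-1}\|\le\ell_k/(6R)$ for $k\ge m$.

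Suppose that some sum $\ell_m+\dots+\ell_l$ exceeds $2R$, and take the first such $l$. This sum is at most $3R$. Hence $\|u_k-u_m\|\le1/2$, and so $u_k^Tu_m\ge1/2$, for $m\le k\le l$. But then
$$R\ge(x_{l+1}-x_m)^Tu_m\ge\tfrac12(\ell_m+\dots+\ell_l)>R,$$
a contradiction. Therefore $\Lambda_k=\sum_{i\ge k}\ell_i$ is finite.

*Step 3: the integral.* The function $I(b)=\int_1^b dv/\sqrt{v\Psi(v)}$ is increasing and has a decreasing integrand. By (11),
$$I(b_{k+1})-I(b_k)\le\frac{b_{k+1}}{\sqrt{b_k\Psi(b_k)}}\le C\ell_{k+1}.$$
Summing, and using $b_k\to\infty$, gives

$$\int_{b_k}^\infty\frac{dv}{\sqrt{v\Psi(v)}}\le C\Lambda_{k+1}<\infty. \tag{13}$$

Finally, $\frac12\sqrt{b/\Psi(b)}\le I(b)-I(b/2)\to0$ as $b\to\infty$. Thus $\Psi(b)\le2\psi(b)$ for large $b$, and the integral in (1) is finite. ■

When the parameter grows like a power of $b_k$, the limit of a failing run must be a point where a line has high-order contact with a level set.

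**Theorem 3.2** *In Theorem 3.1, let $f\in C^\infty$ and $\psi(b)=Kb^q$, with $K>0$ and $q>1$. If the run fails, then $x_k\to x_*$, $u_k\to u_*$, $g(x_*)\ne0$, and $\phi(t)=f(x_*+tu_*)$ satisfies*
$$\phi^{(i)}(0)=0\qquad\text{for } 1\le i<\frac{2q}{q-1}.$$
*In particular, the run cannot fail if $f$ is a polynomial with bounded level sets and degree less than $2q/(q-1)$.*

*Proof* Put $\nu=2/(q-1)$. By (13), $1/b_k\le C\Lambda_k^\nu$. By (12), $\sum_{i\ge k}\delta_i\le C\Lambda_k^{1+\nu}$. Hence $u_k$ converges, and
$$u_k=u_*+O(\Lambda_k^{1+\nu}),\qquad x_*-x_k=\sum_{i\ge k}\ell_iu_i=\Lambda_ku_*+O(\Lambda_k^{2+\nu}).$$
Consequently
$$\phi'(-\Lambda_k)=-\delta_k+O(\Lambda_k^{1+\nu})=O(\Lambda_k^{1+\nu}).$$
Since $0<\Lambda_k\to0$, the first nonzero derivative of $\phi$ at $0$, if there is one, has order at least $2+\nu=2q/(q-1)$. A polynomial of smaller degree would be constant on the line $x_*+\mathbb Ru_*$, and so would have an unbounded level set. ■

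The next theorem shows that (1) cannot be weakened, even for convex functions of two variables.

**Theorem 3.3** *Let $\psi$ be positive and nondecreasing, with a finite integral in (1), and let $r\in(0,1)$. Consider any rule that determines $\tau_k\ge\psi(b_k)$ from the points, function values and gradients computed so far. There is a convex $f\in C^\infty(\mathbb R^2)$, with bounded level sets and globally Lipschitz gradient, on which the algorithm with $r$-steps, started at the origin, converges to a non-stationary point.*

*Proof* Put $\bar r=(1+r)/2$, $A=100/(1-r)$ and $K=(A+6)/r$. For $\delta>0$ define
$$h(\delta)=2+\operatorname{meas}\{b\ge1:\ b\psi(b)<K/\delta^2\}.$$
The function $h$ is nonincreasing, and $b\psi(b)\ge K/\delta^2$ whenever $b\ge h(\delta)$. By Tonelli's theorem,

$$\int_0^{\sqrt2}h(\delta)\,d\delta\le2\sqrt2+\sqrt K\int_1^\infty\frac{db}{\sqrt{b\psi(b)}}<\infty. \tag{14}$$

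We construct $f(\xi,\zeta)=f_1(\xi)+f_2(\zeta)$ together with the run $x_k=(\xi_k,\zeta_k)$. Take $f_1(0)=0$, and $f_2(\zeta)=\zeta$ along the run. Then $g_k=(p_k,1)$, where $p_k=f_1'(\xi_k)$. Set $p_0=-1$, so that $u_0=(1,-1)/\sqrt2$ and $\delta_0=\sqrt2$. Fix a smooth increasing bijection $S$ of $[0,1]$ whose derivatives all vanish at both endpoints.

Let $c_k$ be the first component of $u_k$. Assume inductively that, up to index $k$,

$$c_k\ge1/2,\qquad 0<\delta_k\le\sqrt2\,\bar r^{\,k},\qquad p_k\ge-1. \tag{15}$$

Define
$$w_k=(1-r)\delta_k,\qquad \ell_k=w_kh(\delta_k)+(k+1)^{-2},\qquad p_{k+1}=p_k+w_k/c_k,$$
and $x_{k+1}=x_k+\ell_ku_k$. On $[\xi_k,\xi_{k+1}]$ put
$$f_1'(\xi)=p_k+(p_{k+1}-p_k)\,S\!\left(\frac{\xi-\xi_k}{\xi_{k+1}-\xi_k}\right).$$
Along this step the slope increases strictly from $-\delta_k$ to $-r\delta_k$. It is therefore the $r$-step, and $b_k\ge h(\delta_k)$.

From $g_{k+1}^Tu_k<0$ we get $-1\le p_{k+1}<2$. Hence $\|g_{k+1}\|\le3$ and $|g_{k+1}^Ty_k|/w_k=|p_{k+1}|/c_k\le4$. Whatever value of $\tau_k$ the rule returns, (8) gives
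$$B_k\ge r\delta_kb_k\psi(b_k)-4\ge rK/\delta_k-4\ge A/\delta_k .$$
By (9), $\|u_{k+1}-u_k\|\le6\delta_k/A$. Therefore
$$0<\delta_{k+1}\le(r+18/A)\delta_k\le\bar r\delta_k,\qquad \|u_{k+1}-u_0\|\le\frac{6\sqrt2}{A(1-\bar r)}<\frac15 .$$
This proves (15) at index $k+1$.

Since $\delta_k-\delta_{k+1}\ge w_k/2$, we have $w_kh(\delta_k)\le2\int_{\delta_{k+1}}^{\delta_k}h$. By (14), $\sum\ell_k<\infty$, so $x_k$ converges to a point $(\xi_*,\zeta_*)$.

For each $i\ge1$, on $[\xi_k,\xi_{k+1}]$ we have $|f_1^{(i+1)}|\le C_i\bar r^{\,k}(k+1)^{2i}$, and this tends to zero with $k$. Thus $f_1'$ is smooth and nondecreasing on $[0,\xi_*]$, and all its derivatives vanish at both endpoints. Extend it to a smooth nondecreasing function on $\mathbb R$, with bounded derivative and limits $\pm\infty$. Choose $f_2'$ with the same properties and equal to $1$ on an interval containing all $\zeta_k$. The resulting $f$ has the stated properties, and $\partial f/\partial\zeta=1$ at the limit. ■

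**Corollary 3.1** *Fix $0<\rho<\sigma<1$ and a positive nondecreasing $\psi$. The algorithm with $\tau_k=\psi(b_k)$ has no failing bounded run satisfying (4), on any function satisfying Assumption 2.1, if and only if (1) holds.*

*Proof* By (7), $\tau_kb_k\ge\psi(1/L)/L$. Proposition 2.1 gives sufficient descent, and Theorem 3.1 proves sufficiency. Theorem 3.3 with $r=\sigma$ proves necessity. ■

## 4 The Byrd–Nocedal Parameter on Polynomials

By (5) and (7), $1\le\tau_k^{BN}\le a_k\le L^2b_k^2$. This parameter therefore gives sufficient descent on bounded runs, and Theorem 3.2 applies with $q=2$. Since $\tau_k^{BN}$ is not a function of $b_k$ alone, its failure needs separate examples.

The runs below are bounded. Each polynomial can thus be modified outside a large ball to have a globally Lipschitz gradient, as assumed in [8], without changing the run.

The first example uses the Newton stepsize

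$$\alpha_k=-\frac{g_k^Td_k}{d_k^T\nabla^2f(x_k)d_k}, \tag{16}$$

which is exact on quadratics. For $j\ge2$ and $x=(\xi,\zeta,x')\in\mathbb R\times\mathbb R\times\mathbb R^{n-2}$, let
$$F_j(x)=\frac{\xi^{2j}}{2j}+\zeta(1-\xi^{j-1})+\frac{\zeta^2}2+\frac{\|x'\|^2}2 .$$
Completing the square in $\zeta$ shows that $F_j$ has bounded level sets. Its gradient at the origin is $(0,1,0)$.

**Theorem 4.1** *Let $n\ge2$ and $j\ge2$. For every sufficiently small $\theta>0$ there is a starting point from which the algorithm with $\tau_k^{BN}$ and (16), applied to $\theta F_j$, converges R-linearly to the non-stationary point $0$. All steps satisfy the strong Wolfe conditions for $\rho\le1/4$ and $\sigma\ge2/5$. If $n$ is odd and $j=n$, the switching rule (6) generates the same run.*

*Proof* We work in the invariant plane $x'=0$. Put $m=2j-1$. Neither the step (16) nor $B_k$ depends on $\|d_k\|$, so an iteration is determined by a point and an oriented line through it. We omit the index $k$ and mark the next iterate by $+$.

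*Step 1: one step in scaled variables.* Let the point have abscissa $\xi>0$ and lie on the line $t\mapsto(t,v+pt)$, oriented along $-(1,p)$. Write $(v,p)=\xi^mW$, with $W=(V,P)$. For $\phi(t)=F_j(t,v+pt)$ we have
$$\Phi(t):=\xi^{-m}\phi'(t\xi)=t^m+P-jP(t\xi)^{j-1}-(j-1)V(t\xi)^{j-2}+\xi^mP(V+Pt\xi).$$
The step (16) gives $\xi_+=\mu\xi$, where $\mu=1-\Phi(1)/\Phi'(1)$. At $W=0$ we have $\mu=1-1/m$ and $8/27\le\mu^m<\exp(-1)$.

Choose $\varepsilon>0$ so small that the following hold on the box $\mathcal B=\{(\xi,W)\in[0,2]\times[-\varepsilon,\varepsilon]^2\}$:

- $\mu$ is positive and continuous;
- $\Phi$ and $\Phi'$ are positive on $[\mu,1]$;
- $\mu^m$ and $\Phi(\mu)/\Phi(1)$ lie in $(1/4,2/5)$.

These properties imply the stated Wolfe conditions.

Write $X\simeq\xi^i$ if $X/\xi^i$ extends to a positive continuous function on $\mathcal B$, independent of $\theta$. Then $\ell\simeq\xi$, $w/\theta\simeq\xi^m$ and $e/\theta\simeq\xi^m$. The components of $y/\theta=(Y_1,Y_2)$ satisfy
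$$Y_2=\xi^{j-1}\big[1-\mu^{j-1}-(1-\mu)P\xi^{j+1}\big],\qquad Y_1+pY_2=\xi^m\big(\Phi(\mu)-\Phi(1)\big).$$
After reducing $\varepsilon$, we obtain $\|y\|/\theta\simeq\xi^{j-1}$. Hence

$$a\simeq\xi^{-2j},\qquad \theta b\simeq\xi^{2-2j},\qquad \tau^{BN}be\simeq\xi^{-m}. \tag{17}$$

The other two terms of $B$ in (8) are $\theta\xi^{-j}$ and $\theta\xi^{-1}$ times continuous functions. Thus $B=\xi^{-m}(B^0+\theta B^1)$, where $B^0>0$ and $B^1$ are continuous on $\mathcal B$.

For small $\theta$ it follows that $B>0$ and that $d_+$ is a positive multiple of $-(1,p_+)$, where
$$p_+-p=\frac{g_+^{(2)}-p\,g_+^{(1)}}{B/\sqrt{1+p^2}+g_+^{(1)}},\qquad v_+-v=-\mu\xi\,(p_+-p).$$
Here $g_+^{(1)}$ and $g_+^{(2)}$ are the components of $g_+=\theta\nabla F_j(x_+)$. Consequently

$$\xi_+=\mu\xi,\qquad \mu^mW_+=W+\theta E(\xi,W), \tag{18}$$

where $E$ is continuous on $\mathcal B$ and bounded uniformly for small $\theta$.

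*Step 2: the initial direction.* Let $\xi_0\in[1/2,2]$. Then $\zeta_0=v_0+p_0\xi_0$ and $p_0$ are $O(\varepsilon)$, so $\partial_\xi F_j(x_0)>0$ for small $\varepsilon$. The initial line has direction $-g_0$ exactly when $\partial_\zeta F_j(x_0)=p_0\,\partial_\xi F_j(x_0)$, that is, when

$$\xi_0=\big(1+\zeta_0-p_0\,\partial_\xi F_j(x_0)\big)^{1/(j-1)}. \tag{19}$$

Fix $\varepsilon$ so small that the right side always lies in $[1/2,2]$. Then take $\theta$ so small that $\theta\|E\|_\infty\le\varepsilon/2$.

*Step 3: an infinite run.* The set of sequences
$$(\xi_0,W_0,W_1,\dots)\in[1/2,2]\times\big([-\varepsilon,\varepsilon]^2\big)^{\mathbb N}$$
is convex, and compact in the product topology. For such a sequence define $\mu_k=\mu(\xi_k,W_k)$ and $\xi_{k+1}=\mu_k\xi_k$ recursively. Replace $\xi_0$ by the right side of (19), and each $W_k$ by
$$\mu_k^mW_{k+1}-\theta E(\xi_k,W_k).$$
Since $\mu_k^m<2/5$, this maps the set into itself. The map is continuous, because each new coordinate depends continuously on finitely many old ones. By the Schauder–Tychonoff theorem it has a fixed point.

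The fixed point satisfies (18) and (19), so it is a run of the algorithm. Along it $\xi_k\to0$ geometrically and $\zeta_k=O(\xi_k^m)$.

*Step 4: the switching rule.* Let $j=n$ be odd. Since $a\ge1$, we have $0\le(2-a)^{n-1}\le a^{n-1}$. By (17), $\theta^nb^n/a^{n-1}\simeq\xi^0$. For small $\theta$, the quotient in (6) therefore exceeds $1$ at every iteration. ■

The starting point in Theorem 4.1 is specially chosen. The next example shows that this is not essential. On $\mathbb R^2$ let

$$F(\xi,\zeta)=\xi^4+\zeta^2Q(\xi),\qquad Q(\xi)=1+2\xi+3\xi^2+4\xi^3+5\xi^4. \tag{20}$$

Since $Q=(1+\xi)^2(1+2\xi^2)+3\xi^4>0$, the function $F$ has bounded level sets. Its only stationary point is its minimizer $0$. Put $U=\{F<1/100\}$ and $G=\nabla F$, and let $T$ be a unit tangent to the level curves. We write $X\asymp Y$ if $X$ lies between two positive constant multiples of $Y$.

**Proposition 4.1** *On every compact subset of $U\setminus\{0\}$,*

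$$\|G\|\asymp x^TG\asymp\|\nabla^2F\,T\|\asymp1,\qquad T^T\nabla^2F\,T\asymp\xi^2,\qquad D^3F[T,T,T]=O(|\xi|). \tag{21}$$

*The tangent to the level curve at any point $(0,v)$, $v\neq0$, passes through $(1,0)$.*

*Proof* In $U$ we have $|\xi|<1/3$, $Q\ge4/9$ and $\zeta^2\le9/400$. Hence, away from the origin,
$$x^TG=4\xi^4+\zeta^2(2+6\xi+12\xi^2+20\xi^3+30\xi^4)>0.$$
Direct differentiation gives
$$\|G\|^2\,T^T\nabla^2F\,T=2Q\big[16\xi^6+8\xi^2\zeta^2(3Q-\xi Q')+\zeta^4(2QQ''-3Q'^2)\big],$$
where
$$3Q-\xi Q'=3+4\xi+3\xi^2-5\xi^4\ge\tfrac53,\qquad 2QQ''-3Q'^2=-60\xi^3(4+9\xi+12\xi^2+10\xi^3).$$
The last term in the bracket has modulus at most $4\xi^2\zeta^2$. The bracket is therefore divisible by $\xi^2$ and is at least $\xi^2(16\xi^4+9\zeta^2)$. This proves the second assertion in (21), and shows that $\nabla^2F\,T\ne0$ when $\xi\ne0$.

At $(0,v)$ the gradient is $(2v^2,2v)$, so the tangent has direction $(1,-v)$. The Hessian maps this vector to $(2v^2,2v)\ne0$. Finally,
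$$F(t,v(1-t))=v^2+t^4+v^2(5t^6-6t^5).$$
Thus the polynomial $D^3F[G^\perp,G^\perp,G^\perp]$, where $G^\perp$ is $G$ rotated by a right angle, vanishes on $\xi=0$ and is divisible by $\xi$. Compactness completes the proof. ■

**Theorem 4.2** *Fix $r\in(0,1)$. For almost every $x_0\in U$ there is $\theta_0>0$ with the following property. For $0<\theta<\theta_0$, the algorithm with $\tau_k^{BN}$ and $r$-steps, applied to $\theta F$ from $x_0$, converges to a non-stationary point.*

*Proof* The $r$-step along a given ray does not depend on $\theta$. In this proof we compute $\delta,e,w,y$ from $F$ rather than $\theta F$, which leaves $a$ unchanged. Since $n=2$, we have $\tau^{BN}=a$, and (8) becomes

$$B=\frac r{1-r}\,a\ell+\theta\left(\frac{G_+^Ty}{w}+(a-1)r\delta\right). \tag{22}$$

If $B>0$ and $\chi=\theta/B$, then

$$u_+=\frac{u-\chi G_+}{\|u-\chi G_+\|},\qquad \delta_+=\frac{r\delta+\chi\|G_+\|^2}{\|u-\chi G_+\|},\qquad 1\le\|u-\chi G_+\|\le1+\chi\|G_+\|. \tag{23}$$

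Exclude the zeros of the two nonzero polynomials $\zeta F_\xi-\xi F_\zeta$ and $\zeta F_\xi-(\xi-1)F_\zeta$. They form a null set. For every other $x_0\in U$, the steepest descent line misses both $(0,0)$ and $(1,0)$.

Let $\bar x=(\bar\xi,\bar\zeta)$ be the first point of the steepest descent ray where the slope of $F$ vanishes. Then $0<F(\bar x)<F(x_0)$, and $\bar\xi\neq0$ by Proposition 4.1. Put
$$\Omega=\{x:\ F(\bar x)/2\le F(x)\le F(x_0)\}.$$
The constants in $O(\cdot)$ and $\asymp$ below depend only on $\Omega$ and $r$.

*Step 1: an invariant range for the slope.* Suppose that $x\in\Omega$, $\xi\ne0$, and $z=\delta/|\xi|^3$ satisfies

$$\kappa\sqrt\theta\le z\le\varepsilon. \tag{24}$$

The constants $\kappa$ and $\varepsilon$ are chosen below, and $\theta$ is taken small after them.

We have $u=\pm T+O(\delta)$. By (21),
$$\frac{d^2}{dt^2}F(x+tu)=T^T\nabla^2F(x)\,T+O(\delta+t|\xi|+t^2).$$
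For a small constant $c_0$ and small $\varepsilon$, this is $\asymp\xi^2$ on $0\le t\le c_0|\xi|$. Since $\delta/\xi^2\le\varepsilon|\xi|$, the $r$-step ends in this interval when $\varepsilon$ is small. Using also $y=\ell\big(\pm\nabla^2F(x)T+O(\delta+\ell)\big)$, we find
$$\ell\asymp z|\xi|,\qquad \xi_+=\xi(1+O(z)),\qquad \|y\|\asymp\ell,\qquad a\asymp\xi^{-4},\qquad \|G_+\|\asymp1.$$
In particular, $\xi_+$ has the sign of $\xi$.

The first term in (22) is $\asymp z/|\xi|^3$, and the second is $O(\theta/\xi^2)$. The ratio of the second to the first is $O(\sqrt\theta/\kappa)$. For small $\theta$ we therefore have $B>0$ and
$$\chi\asymp\theta|\xi|^3/z=O(\sqrt\theta/\kappa).$$
Now (23) gives constants $c_1,C_1>0$, independent of $\kappa$, $\varepsilon$ and $\theta$, such that
$$\frac12\left(rz+\frac{c_1\theta}{z}\right)\le z_+\le(1+C_1\varepsilon)\left(rz+\frac{C_1\theta}{z}\right).$$
Take $\kappa=\sqrt{rc_1}$. The left side is at least $\kappa\sqrt\theta$ by the arithmetic–geometric mean inequality. Require $(1+C_1\varepsilon)r<1$. The right side is then at most $\varepsilon$ for small $\theta$. Thus (24) persists as long as the iterates remain in $\Omega$.

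*Step 2: the iterates remain in $\Omega$.* Suppose that $x_N\in\Omega$ satisfies (24) and $F(x_N)>\frac34F(\bar x)$. Suppose also that $x_N,\dots,x_k\in\Omega$.

For these iterates, $|\det(x_i,u_i)|=x_i^TG(x_i)/\|G(x_i)\|+O(\delta_i)$ is bounded away from zero. Moreover,
$$\det(x_{i+1},u_{i+1})-\det(x_i,u_i)=\det(x_{i+1},u_{i+1}-u_i)=O(\chi_i).$$
The determinants therefore have a common sign. Along the polygonal path the polar angle changes at the rate $\det(x,u)/\|x\|^2$ per unit length. It is thus monotone, with rate bounded away from zero.

The path stays in one of the half-planes $\xi>0$ and $\xi<0$. Its length from $x_N$ to $x_{k+1}$ is therefore at most a constant $C_2$. Hence
$$0\le F(x_N)-F(x_{k+1})\le\sum_{i=N}^k\delta_i\ell_i\le C_2\varepsilon.$$
Require also $C_2\varepsilon<F(\bar x)/4$. Then $x_{k+1}\in\Omega$. By induction the remaining path has finite length, and it converges to a point of $\Omega$, where $G\ne0$.

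*Step 3: the run reaches such a point $x_N$.* Fix $N$. All iterates lie in the bounded set $U$. Every sequence $\theta\to0$ therefore has a subsequence along which $x_1,\dots,x_N$ converge. We claim that along it, for $k\le N$, we have $u_k\to u_0$ and $\delta_k\to r^k\delta_0$, and the limit of $x_k$ lies in the segment $[x_0,\bar x)$.

Assume this for some $k<N$. Then $w_k$ and $\ell_k$ are bounded away from zero, while $a_k\ge1$ is bounded. By (22), $B_k$ has a positive lower bound for small $\theta$, so $\chi_k\to0$. By (23), $u_{k+1}\to u_0$ and $\delta_{k+1}\to r^{k+1}\delta_0$. The slope on the limiting step is at most $-r^{k+1}\delta_0$, so this step does not reach $\bar x$. The claim follows by induction.

On $[x_0,\bar x]$ the slope vanishes only at $\bar x$. We can therefore fix $N$ so large that all points of this segment with slope $-r^N\delta_0$ have $|\xi|>|\bar\xi|/2$, and that $8r^N\delta_0<\varepsilon|\bar\xi|^3$. By the claim, $x_N$ satisfies the hypotheses of Step 2 for all sufficiently small $\theta$. ■

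By Fatou's lemma, the proportion of starting points in $U$ from which the algorithm fails tends to one as $\theta\to0$. Taking $r\in[\rho,\sigma]$ gives this conclusion for any prescribed Wolfe constants.

## 5 Comparison of the Scaling Parameters

Powell's restart [18], as used in [8], sets $d_{k+1}=-g_{k+1}$ whenever $|g_{k+1}^Tg_k|>0.2\|g_{k+1}\|^2$.

**Theorem 5.1** *Suppose that Assumption 2.1 holds, and consider a bounded run with stepsizes satisfying (4). Then $\liminf\|g_k\|=0$ in each of the following cases.*

1. *The parameter is $\tau_k^{DE}$ or $\tau_k^{DW}$.*
2. *The parameter is $\tau_k^{BN}$, and either $f$ is convex with globally Lipschitz gradient, or Powell's restart is added.*
3. *The run has sufficient descent, and the parameter is $\tau_k^{TR}$, or is $\bar\tau_k$ with $n$ even.*
4. *The run has sufficient descent, the parameter is $\bar\tau_k$ with $n$ odd, and $f$ is a polynomial of degree less than $2n$ with bounded level sets.*

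*Proof* In case 1 we have $1/b_k\le\tau_k\le a_k/b_k\le L^2b_k$. Proposition 2.1 and Theorem 3.1 apply.

In case 2, sufficient descent follows from $\tau_k^{BN}b_k\ge1/L$. If $f$ is convex and $L$ is a global Lipschitz constant, then $\|y_k\|^2\le Ly_k^Ts_k$. Hence $\tau_k^{BN}\le a_k\le Lb_k$, and Theorem 3.1 applies.

If Powell's restart is added and the run fails, then $\|d_k\|\to\infty$ as before, so only finitely many restarts occur. Steps 1 and 2 of the proof of Theorem 3.1 show that $x_k$ converges. Then $g_{k+1}^Tg_k/\|g_{k+1}\|^2\to1$, and a restart occurs at every late iteration. This is a contradiction.

For cases 3 and 4, note that $|\tau_k^{TR}|\le a_k/b_k\le L^2b_k$. If $n$ is even, (6) selects $\tau_k^{BN}$ only when $a_k\le2$. Then $\tau_k^{BN}\le2\le2Lb_k$, and Theorem 3.1 applies. If $n$ is odd, (6) selects it only when $a_k<2+b_k^{n/(n-1)}$. Theorem 3.2 then applies with $q=n/(n-1)$, for which $2q/(q-1)=2n$. ■

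We add four comments.

1) The cases with $\tau_k=O(b_k)$ can also be treated by the method of [4], where convergence for $\tau_k^{DE}$ is proved. Sufficient descent is a hypothesis in cases 3 and 4 because $\tau_k^{TR}$ can be negative.

2) Among polynomials with bounded level sets, Theorems 3.2 and 4.1 show that the least degree of failure for $\tau_k^{BN}$ is exactly four, in every dimension $n\ge2$. For runs of the switching rule with sufficient descent, it is exactly $2n$ when $n$ is odd, and there is no failure when $n$ is even.

3) Better conditioning of $H_{k+1}$ does not prevent failure. For $n=2$, the trace and determinant show that its condition number has the order of $(\tau_kb_k+a_k)^2/(\tau_kb_k)$. On the quartic run of Theorem 4.1, with $\theta$ fixed, this has order $\xi_k^{-6}$ for $\tau_k^{BN}$. For the same pairs $(s_k,y_k)$, the convergent choice $\tau_k^{DE}$ gives the larger order $\xi_k^{-8}$.

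4) The examples do not contradict the experiments in [8], which use restarts. They also rely on steps that stop short of the line minimizer. We make no claim that a particular line search code produces these steps.

## 6 Conclusions

On bounded runs with Wolfe steps, the growth law $\tau_k=\psi(b_k)$ with positive nondecreasing $\psi$ is safe for the truncated Dai–Kou family exactly when the Keller–Osserman integral (1) diverges. Beyond this boundary the search direction can freeze, and the iterates then converge to a non-stationary point.

Without restarts, the Byrd–Nocedal parameter shows this behavior on a quartic. It also does so from almost every starting point near the minimizer of the sextic (20), with $r$-steps and a sufficiently small scaling of the objective. Either of two inexpensive changes restores convergence on bounded runs: keeping Powell's restart, or dividing the parameter by $b_k$, which amounts to using the Dennis–Wolkowicz measure.

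It remains open here whether the same boundary holds for truncated versions of the three-term Perry–Shanno direction.
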